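# Multiparametric Computation of Minimum-Cost Flows with Piecewise Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uncapacitated multi-commodity flows with continuous, strictly increasing, piecewise linear marginal costs. Klimm and Warode compute these flows in output-polynomial time when all demands are scaled by one common multiplier. We allow any number $d$ of independent multipliers, up to one per commodity, and make no nondegeneracy assumption. Let $N$ be the number of regions on which the optimal edge loads are affine and stay within fixed cost pieces. We compute all regions in time $\min\{2^d,(d+1)^{\log_2 N}\}$ times a polynomial in $N$ and the input length. Under the Exponential Time Hypothesis, the exponent $\log_2N$ is optimal up to a constant factor, already for two origins and bounded total demand. For one origin and nonnegative marginal costs, polynomial time per region suffices for every $d$.

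**Keywords:** parametric flow • multiparametric quadratic program • Wardrop equilibrium • output-sensitive algorithm

## 1. Introduction

We consider minimum-cost flows whose demands depend on several parameters. Let $G=(V,E)$ be a directed graph with $n$ vertices, $m$ edges, and incidence matrix $\Gamma$. Edge $e$ has cost $F_e(z)=\int_0^z f_e(s)\,ds$, where $f_e:\mathbb R_{\ge0}\to\mathbb R$ is continuous, strictly increasing, and piecewise linear. Each commodity $j\in K$ has a demand vector $q_j\in\mathbb R^n$ that can be routed in $G$. The commodities are partitioned into groups $K_1,\dots,K_d$, and group $i$ is scaled by a multiplier $\lambda_i$. We want to solve

$$
\begin{aligned}
\min\quad&\sum_{e\in E}F_e(z_e)\\
\text{s.t.}\quad&z=\sum_{j\in K}x_j,\qquad \Gamma x_j=\lambda_iq_j,\quad x_j\ge0\quad\text{for all } i \text{ and } j\in K_i,
\end{aligned}\tag{1}
$$

simultaneously for all $\lambda$ in
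$$\Theta=\{\lambda\in\mathbb R^d_{\ge0}:\lambda_1+\dots+\lambda_d\le D\},$$
where $D\in(0,\infty]$ is part of the input. We call $z$ the *load*.

When $f_e$ is a travel time, the solutions of (1) are the Wardrop equilibria [1]. The case $d=1$ describes uniform growth of traffic. With one group per origin–destination pair and $D=\infty$, we obtain the equilibrium for every demand matrix.

Klimm and Warode [12, Theorem 11] solve the case $d=1$ in polynomial time per linear piece of their output. Two difficulties arise for larger $d$. First, the intervals of linearity become polyhedra defined by exponentially many path and routability constraints. Second, commodity flows are not unique, and methods that track them can split one region into exponentially many parts (Example 2).

### 1.1. Our Results

We measure the output by the number $N$ of *regions*, on each of which the optimal load is affine and every edge stays within one piece of its cost function. This number depends only on the instance. Let $|I|$ be the encoding length of the input, and put
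$$B(d,N)=\sum_{0\le i\le\log_2N}\binom di\le\min\{2^d,(d+1)^{\log_2N}\}.$$

Our main result, Theorem 2, computes all regions in time $B(d,N)\cdot\operatorname{poly}(|I|,N)$. The degree of the polynomial does not depend on $d$. Thus the algorithm is output-polynomial whenever $d=O(\log(|I|+N))$, and it is always output-quasi-polynomial.

For $d=1$, it returns piecewise linear commodity flows in time $N\cdot\operatorname{poly}(|I|)$. Since $N$ is at most the number of pieces produced by the algorithm of [12], this contains the multi-commodity theorem of that paper.

The algorithm rests on a structural result, Theorem 1. Every face of a region that meets the interior of $\Theta$ is the intersection of that region with a single region. Consequently, a region has at most $N$ such faces, and each of its vertices has at most $1+\log_2N$ nonzero coordinates.

Theorem 3 removes the factor $B(d,N)$ when all commodities share one origin and marginal costs are nonnegative. Theorem 4 shows that, under the Exponential Time Hypothesis (ETH), an exponent of order $\log N$ is necessary for two origins and finite $D$.

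**Table 1.** Running times for problem (1).

| Setting | Running time | Reference |
|---|---|---|
| $d=1$, with $L\ge N$ output pieces | $L\cdot\operatorname{poly}(\lvert I\rvert)$ | [12] |
| $d=1$ | $N\cdot\operatorname{poly}(\lvert I\rvert)$ | Theorem 2 |
| Any $d$ | $B(d,N)\cdot\operatorname{poly}(\lvert I\rvert,N)$ | Theorem 2 |
| Any $d$, one origin, $f_e\ge0$ | $N\cdot\operatorname{poly}(\lvert I\rvert)$ | Theorem 3 |
| Unbounded $d$, two origins, $D<\infty$ | not $g(N)\lvert I\rvert^{o(\log N)}$ under ETH | Theorem 4 |

All bounds count bit operations. Like the multi-commodity result in [12], ours exclude capacities and jumps in the marginal costs. We do not improve the single-commodity, one-parameter running times of [12].

### 1.2. Related Work

Multiparametric quadratic programming is central to explicit model predictive control (Bemporad et al. [2]). The closest complexity result we know is due to Columbano et al. [4]. Their algorithm for multiparametric linear complementarity problems is output-sensitive in general position. On degenerate inputs, its running time depends on the number of bases of a perturbed problem. Example 2 shows that the number of bases can be exponential when $N=1$. In general parametric quadratic programs, adjacent critical regions need not meet in a common facet (Spjøtvold et al. [17]).

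Cominetti et al. [5, 6] and Wang et al. [18] study the regularity of equilibria and of the price of anarchy under varying demands. Griesbach et al. [11] follow equilibria along one cost parameter by solving a linear program for each edge state. Cui et al. [7] give a strongly polynomial algorithm for quadratic multi-commodity flow with fixed demands.

Several of our ideas have precedents. Interpolation between equilibria with the same active edges appears in [5]. Theorem 1 was suggested by the normal manifold of a polyhedron (Robinson [15], Ralph [14]), whose cells are indexed by pairs of faces. That description does not directly give a bound in terms of $N$, because a degenerate family of demands may miss most of the neighboring full-dimensional cells. Our proof instead adapts an exchange argument familiar from flag simplicial spheres. Listing the faces of an explicitly given polyhedron by linear programming is standard (Fukuda et al. [10]).

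## 2. Preliminaries

All finite data are rational. The *breakpoints* of $f_e$ include $0$ and divide $\mathbb R_{\ge0}$ into closed intervals, called *pieces*. The objective of (1) is strictly convex and coercive in $z$, so there is a unique optimal load $z(\lambda)$. We write $\ell(\lambda)=f(z(\lambda))$ for the vector of marginal costs and $\Theta^\circ$ for the interior of $\Theta$.

The load polyhedron of group $i$ is
$$Z_i=\Big\{\sum_{j\in K_i}x_j:\ \Gamma x_j=q_j,\ x_j\ge0\Big\}.$$
For $\lambda\in\Theta^\circ$, the feasible loads form the set $\sum_i\lambda_iZ_i$. We say that $w\in Z_i$ is *cheapest for* $\ell$ if it minimizes $\ell^\top w$ over $Z_i$.

**Lemma 1.** *Let $\lambda\in\Theta^\circ$ and $w_i\in Z_i$ for all $i$. The load $z=\sum_i\lambda_iw_i$ is optimal if and only if every $w_i$ is cheapest for $f(z)$.*

**Proof.** By convexity, $z$ is optimal exactly when it minimizes the linear function with coefficient vector $f(z)$ over $\sum_i\lambda_iZ_i$. This minimization separates over the groups, and all $\lambda_i$ are positive. □

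We call such a tuple $(w_i)$ with sum $z(\lambda)=\sum_i\lambda_iw_i$ a *decomposition at* $\lambda$. To record both the loads and their pieces, define
$$y_{e,\tau}(\lambda)=\max\{z_e(\lambda)-\tau,0\}\qquad\text{for each edge $e$ and breakpoint $\tau$ of $f_e$}.$$
In particular, $y_{e,0}=z_e$. The map $y$ is affine on a convex set exactly when $z$ is affine there and each $z_e$ stays in one piece.

**Definition 1.** Let $\alpha$ be an affine map such that $\{\lambda\in\Theta:y(\lambda)=\alpha(\lambda)\}$ has nonempty interior. The closure $R$ of this interior is a *region*, and we write $\alpha_R=\alpha$. The number of regions is $N$.

**Lemma 2.**

i. *The map $y$ is continuous. The regions are finite in number, cover $\Theta$, and have disjoint interiors.*

ii. *The maps $\alpha_R$ have encoding length $\operatorname{poly}(|I|)$. The boundaries of the regions lie in finitely many hyperplanes, each of encoding length $\operatorname{poly}(|I|)$.*

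iii. *For rational $\lambda$, an optimal solution of (1) can be computed in polynomial time.*

**Proof.** A feasible flow is optimal exactly when there are potentials $\pi_j$ with $\Gamma^\top\pi_j\le f(z)$, with equality on the edges used by $j$ [12, Lemma 10]. Fix a piece for each edge. For each pair $(e,j)$, require either $x_{e,j}=0$ or equality in the potential constraint. The resulting solutions $(\lambda,y,x,\pi)$ form a polyhedron with a description of polynomial length.

Its projection to $(\lambda,y)$ is a convex subset of the graph of $y$. It is therefore the graph of an affine map on a polyhedron, which we call a cell. Finitely many closed cells cover $\Theta$. Hence $y$ is continuous, and the full-dimensional cells already cover $\Theta$. Affine maps that agree on an open set are equal, and (i) follows.

A boundary point of a region cannot be interior to a cell. Facets and affine hulls of projections of the above polyhedra have polynomial encoding length [16, Chapter 10]. This gives (ii).

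For (iii), write each load as a sum of one increment per piece. Then (1) becomes a convex quadratic program, which is solvable in polynomial time [13]. □

### 2.1. Problem Statement

We will show that regions are convex polyhedra, so the following problem is well defined.

> **MULTIPARAMETRIC MINCOST FLOW**
>
> GIVEN: an instance of (1) and a bound $D\in(0,\infty]$.
>
> FIND: for every region $R$, its facet inequalities and the map $\alpha_R$.

**Example 1.** Take $d$ disjoint networks, each with one unit commodity and two parallel edges with marginal costs $z$ and $z+1$. For $D=\infty$, the hyperplanes $\lambda_i=1$ cut $\Theta$ into $N=2^d$ regions.

**Example 2.** Let two unit commodities with multipliers $\lambda_1,\lambda_2$ share two parallel edges with marginal cost $z$. Both loads equal $(\lambda_1+\lambda_2)/2$. A solution of the optimality conditions in which both commodities use both edges is not basic, since they can exchange flow in either direction. Thus each basis confines one commodity to one edge, which forces its multiplier to be the smaller one. With $d/2$ disjoint copies, at least $2^{d/2}$ bases are needed to cover $\Theta$, although $N=1$.

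### 2.2. Outline

Section 3 establishes the structure of the regions. Section 4 describes the algorithm. Section 5 proves the upper and lower bounds on the running time.

## 3. Structure of Multiparametric Mincost Flows

### 3.1. Compatible Demands

Call $\lambda,\lambda'\in\Theta^\circ$ *compatible* if $y$ is affine on the segment between them. The next lemma shows that affinity on a convex hull can be checked two points at a time.

**Lemma 3.** *Let $w,w'$ be any decompositions at $\lambda,\lambda'\in\Theta^\circ$. The two points are compatible if and only if*

a. *for every edge $e$, the loads $z_e(\lambda)$ and $z_e(\lambda')$ lie in a common piece, and*

b. *for every group $i$, the vector $w_i$ is cheapest for $\ell(\lambda')$ and $w_i'$ is cheapest for $\ell(\lambda)$.*

*Moreover, if the points of $X\subseteq\Theta^\circ$ are pairwise compatible, then $y$ is affine on $\operatorname{conv}X$.*

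**Proof.** Suppose that the points are compatible. Then (a) holds. For $0<s<1$ and $\lambda^s=(1-s)\lambda+s\lambda'$, the vectors
$$\frac{(1-s)\lambda_iw_i+s\lambda_i'w_i'}{(1-s)\lambda_i+s\lambda_i'}\tag{2}$$
form a decomposition at $\lambda^s$. Each is a convex combination of $w_i$ and $w_i'$ with positive coefficients. By Lemma 1, both $w_i$ and $w_i'$ are cheapest for $\ell(\lambda^s)$. Letting $s$ tend to $0$ and to $1$ gives (b).

Now let $\lambda^1,\dots,\lambda^p$, with decompositions $w^1,\dots,w^p$, satisfy (a) and (b) pairwise. For each edge, the smallest and largest of its $p$ loads lie in a common piece, so all of them do. For convex coefficients $s_a$, put $\bar\lambda=\sum_as_a\lambda^a$ and $\bar z=\sum_as_az(\lambda^a)$. Then
$$f(\bar z)=\sum_as_a\ell(\lambda^a),\qquad \bar z=\sum_i\bar\lambda_i\bar w_i,\qquad\text{where }\ \bar w_i=\sum_a\frac{s_a\lambda_i^a}{\bar\lambda_i}\,w_i^a .$$
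Every $w_i^a$ is cheapest for every $\ell(\lambda^b)$. Hence $\bar w_i$ is cheapest for $f(\bar z)$, and Lemma 1 gives $z(\bar\lambda)=\bar z$. It follows that $y(\bar\lambda)=\sum_as_ay(\lambda^a)$. This proves both the converse and the last claim. □

### 3.2. Regions and Their Faces

**Lemma 4.** *Every region $R$ is a convex polyhedron, and*
$$R\cap\Theta^\circ=\{\mu\in\Theta^\circ:y(\mu)=\alpha_R(\mu)\}.\tag{3}$$
*Given $\alpha_R$ and a rational interior point of $R$, one can construct in polynomial time a linear system whose projection is $R$.*

**Proof.** Let $O\subseteq R$ be an open ball with center $c$, and let $w$ be a decomposition at $c$. Let $\zeta$ and $\eta$ be the affine maps that agree with $z$ and $\ell$ on $O$. Choose a piece $J_e$ containing $z_e(O)$ for each edge. Any piece containing $z_e(c)$ will do, because $z_e$ is constant on $O$ if $z_e(c)$ is a breakpoint.

The $(e,\tau)$-coordinate of $\alpha_R$ is $\zeta_e-\tau$ for $\tau\le\min J_e$ and is zero otherwise. Therefore
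$$y(\mu)=\alpha_R(\mu)\quad\Longleftrightarrow\quad z(\mu)=\zeta(\mu)\ \text{ and }\ \zeta_e(\mu)\in J_e\text{ for all }e.\tag{4}$$
Also, $f(\zeta(\mu))=\eta(\mu)$ whenever all $\zeta_e(\mu)\in J_e$.

By Lemma 3, each $w_i$ is cheapest for $\eta(\mu)$ for all $\mu\in O$. Thus
$$\eta(\mu)^\top\zeta(\mu)=\sum_i\mu_i\,\eta(\mu)^\top w_i\tag{5}$$
on $O$. Both sides are polynomials in $\mu$, so (5) holds on all of $\mathbb R^d$.

Let $Q$ be the set of $\mu\in\Theta$ for which the following system has a solution $(x,\pi)$:
$$
\begin{aligned}
&\textstyle\sum_jx_j=\zeta(\mu),\qquad \zeta_e(\mu)\in J_e&&\text{for all }e,\\
&\Gamma x_j=\mu_iq_j,\quad x_j\ge0,\quad \Gamma^\top\pi_j\le\eta(\mu)&&\text{for all } i\text{ and }j\in K_i,\\
&\textstyle\sum_{j\in K_i}q_j^\top\pi_j=\eta(\mu)^\top w_i&&\text{for all }i.
\end{aligned}\tag{6}
$$
This system is linear in $(\mu,x,\pi)$. By linear programming duality, its constraints on $\pi$ are solvable exactly when every $w_i$ is cheapest for $\eta(\mu)$.

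Let $\mu\in Q\cap\Theta^\circ$. The load $\zeta(\mu)$ is feasible and has marginal costs $\eta(\mu)$. The right side of (5) is the minimum of $\eta(\mu)^\top z'$ over all feasible loads $z'$. Hence $\zeta(\mu)$ is optimal, and (4) gives $y(\mu)=\alpha_R(\mu)$.

Conversely, let $\mu\in\Theta^\circ$ satisfy $y(\mu)=\alpha_R(\mu)$. By (4), the load $\zeta(\mu)$ is optimal and $\ell(\mu)=\eta(\mu)$. The left side of (5) therefore equals $\sum_i\mu_i\min_{u\in Z_i}\eta(\mu)^\top u$. Since all $\mu_i$ are positive, (5) forces every $w_i$ to be cheapest. Thus $\mu\in Q$.

We have shown that $Q\cap\Theta^\circ$ is the right side of (3). The polyhedron $Q$ contains $O$, so it is the closure of its interior. Hence $R=Q$. □

**Lemma 5.** *If $p\in\Theta^\circ$ lies in regions $R$ and $R'$, then the smallest faces of $R$ and $R'$ containing $p$ coincide.*

**Proof.** Let $A$ be the smallest face of $R$ containing $p$, so $p$ is in its relative interior. Take $\mu\in A\cap\Theta^\circ$ with $\mu\ne p$. Choose $\mu'\in A\cap\Theta^\circ$ such that $p$ lies strictly between $\mu$ and $\mu'$. Let $c$ be an interior point of $R'$. Then $\mu,\mu'$ are compatible, and so are $p,c$. We show that $\mu,c$ are compatible. Let $w,w',u$ be decompositions at $\mu,\mu',c$.

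For condition (a), there are two cases for each edge. Either $z_e(\mu)=z_e(p)$, or $z_e(p)$ is interior to the piece containing $z_e(\mu)$ and $z_e(\mu')$. In both cases, a piece containing $z_e(p)$ and $z_e(c)$ also contains $z_e(\mu)$.

For condition (b), combine $w$ and $w'$ as in (2) to obtain a decomposition at $p$. Its members are cheapest for $\ell(c)$, so each $w_i$ is cheapest for $\ell(c)$. Next, $w_i$ is cheapest for both $\ell(\mu)$ and $\ell(\mu')$, which gives
$$\ell(\mu)^\top(u_i-w_i)\ge0,\qquad \ell(\mu')^\top(u_i-w_i)\ge0.$$
A combination of these two quantities with positive coefficients equals $\ell(p)^\top(u_i-w_i)$. This is at most zero because $u_i$ is cheapest for $\ell(p)$. Both quantities therefore vanish, and $u_i$ is cheapest for $\ell(\mu)$.

So $y$ is affine between $c$ and $\mu$. It agrees with $\alpha_{R'}$ near $c$, hence also at $\mu$, and (3) gives $\mu\in R'$. Taking closures, $A\subseteq R'$. As $p$ is in the relative interior of $A$, the smallest face of $R'$ containing $p$ contains $A$. The reverse inclusion follows by symmetry. □

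A face of a full-dimensional polyhedron $P\subseteq\Theta$ is *inner* if it meets $\Theta^\circ$. Its relative interior then lies in $\Theta^\circ$. Let $\nu(P)$ be the number of inner faces, including $P$ itself.

Let $W$ be an inner facet of a region. Since the regions are closed and cover $\Theta$, a relative interior point of $W$ lies in a second region. By Lemma 5, this region also has $W$ as a facet. It lies on the other side of $W$, and we call it the *neighbor across* $W$.

**Theorem 1.** *For every region $R$ and every inner face $A$ of $R$, there is a region $R'$ with $R\cap R'=A$. In particular, $\nu(R)\le N$.*

**Proof.** Fix $p$ in the relative interior of $A$. Among the regions containing $A$, choose $R'$ such that $R\cap R'$ is inclusion-minimal. By Lemma 5, $A$ is a face of $R'$.

Suppose that there is a point $a\in(R\cap R')\setminus A$. Moving it slightly toward $p$, we may assume $a\in\Theta^\circ$. Some facet $W$ of $R'$ contains $A$ but not $a$. This facet is inner. Let $R''$ be the neighbor of $R'$ across $W$. Then $R''$ contains $A$ but not $a$.

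If $R\cap R''$ were contained in $R'$, it would be a proper subset of $R\cap R'$, contrary to minimality. Hence there is a point $b\in(R\cap R'')\setminus R'$. Again we may assume $b\in\Theta^\circ$.

Consider the set $X=(W\cap\Theta^\circ)\cup\{a,b\}$. Its points are pairwise compatible, because
$$W\cup\{a\}\subseteq R',\qquad W\cup\{b\}\subseteq R'',\qquad\{a,b\}\subseteq R.$$
By Lemma 3, $y$ agrees with a single affine map on $X$. The set $(W\cap\Theta^\circ)\cup\{a\}$ lies in $R'$ and affinely spans $\mathbb R^d$, so that map is $\alpha_{R'}$. Thus $y(b)=\alpha_{R'}(b)$, and (3) gives $b\in R'$, a contradiction.

Therefore $R\cap R'=A$. Distinct inner faces require distinct regions $R'$, so $\nu(R)\le N$. □

The region $[0,1]^d$ of Example 1 attains this bound.

### 3.3. Sparse Generators

Theorem 1 does not count faces on the boundary of $\Theta$. To handle them, map $\lambda$ to
$$\hat\lambda=\Big(1-\frac1D\sum_i\lambda_i,\ \lambda_1,\dots,\lambda_d\Big),\qquad\text{with }1/\infty=0.$$
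For a polyhedron $P\subseteq\Theta$, let $\hat P\subseteq\mathbb R_{\ge0}^{d+1}$ be the closed cone generated by its image. The extreme rays of $\hat P$ correspond to the vertices and extreme directions of $P$, which we call its *generators*. The inner faces of $P$ correspond to the faces of $\hat P$ that contain a strictly positive vector, and codimensions are preserved. For $S\subseteq\{0,\dots,d\}$, let $\mathbb R^S$ be the space of vectors supported in $S$.

**Lemma 6.** *Let $P\subseteq\Theta$ be a full-dimensional polyhedron, and let $v$ span an extreme ray of $\hat P$ and have support $S$. Then $P$ has an inner face $A$ with*
$$\operatorname{span}(\hat A)\cap\mathbb R^S=\mathbb Rv,\qquad |S|-1\le\operatorname{codim}A.$$
*Every inner face of $P$ has codimension at most $\log_2\nu(P)$.*

**Proof.** Choose a minimal face $\hat A$ of $\hat P$ containing both $v$ and a strictly positive vector. Any point $c$ in its relative interior is strictly positive.

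Suppose that $u\in\operatorname{span}(\hat A)\cap\mathbb R^S$ is not a multiple of $v$. The inequalities of $\hat P$ that are tight at $v$ have common kernel $\mathbb Rv$. After possibly replacing $u$ by $-u$, the slack of one of them decreases along $u$. Let $s$ be maximal such that $c+su$ satisfies all inequalities tight at $v$. An inequality that determines $s$ is not tight at $c$, because those tight at $c$ vanish on $\operatorname{span}(\hat A)$.

For large $T$, the point $c+su+Tv$ is strictly positive and belongs to $\hat A$. It satisfies with equality an inequality that is tight at $v$ but not at $c$. This contradicts the minimality of $\hat A$. The intersection is therefore $\mathbb Rv$, and counting dimensions gives $|S|-\operatorname{codim}A\le1$.

Finally, a face of codimension $k$ is contained in at least $2^k$ faces, since these form the face lattice of a $(k-1)$-dimensional polytope. Every face containing an inner face is inner. □

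**Corollary 1.** *Every generator of a region has at most $1+\log_2N$ nonzero coordinates.*

**Proof.** Combine Theorem 1 and Lemma 6. □

## 4. The Algorithm

The algorithm searches the graph in which two regions are adjacent if they share a facet. Its main task is to extract the facets of a region from the system (6).

### 4.1. Computing One Region

Suppose that we know an interior point $c$ of a region $R$, of encoding length $\operatorname{poly}(|I|)$. By Lemma 2(ii), its distance from the boundary of $R$ is at least $2^{-\operatorname{poly}(|I|)}$. Solving (1) at $c$ and at $d$ nearby points therefore determines $\alpha_R$, and we can set up (6). Linear programming then supports three operations in polynomial time.

1. **Testing a point.** Decide whether a given point belongs to $R$.
2. **Testing a direction.** Given $v$, maximize $s$ subject to $c+sv\in R$. This either shows that $v$ is a recession direction of $R$ or yields a point of this ray outside $R$.
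3. **Finding a facet.** Given $p\notin R$, find a facet inequality of $R$ violated by $p$.

For the third operation, consider the polar polytope $\{a:a^\top(\mu-c)\le1\text{ for all }\mu\in R\}$. Its nonzero vertices correspond to the facets of $R$. Dualizing (6) expresses it as a projection of an explicit polyhedron. Maximizing $a^\top(p-c)$ and breaking ties lexicographically gives a vertex of value greater than one, as required. We normalize facet inequalities to have coprime integer coefficients. Their length is then $\operatorname{poly}(|I|)$ by Lemma 2(ii).

**Algorithm 1** (Facets and generators of $R$)

Set $P\leftarrow\Theta$ and repeat the following steps.

1. List the inner faces of $P$ one at a time. For each, compute a relative interior point and test whether it lies in $R$. At the first failure, go to Step 3.
2. For each inner face $A$ of $P$ and each nonempty $S$ with $|S|\le1+\operatorname{codim}A$, compute $\operatorname{span}(\hat A)\cap\mathbb R^S$. If this is a line that meets $\hat P$ in a ray, test the corresponding point or direction against $R$. If no test fails, return $P$ and these generators.
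3. The failed test provides a point of $P\setminus R$. Add to $P$ a facet inequality of $R$ that it violates.

**Lemma 7.** *Algorithm 1 returns $R$ and its generators in time $B(d,N)\cdot\operatorname{poly}(|I|,\nu(R))$.*

**Proof.** We always have $R\subseteq P\subseteq\Theta$. Each added inequality is new and is not valid for $\Theta$, so it defines an inner facet of $R$. There are therefore at most $\nu(R)$ iterations, and $P$ has at most $d+\nu(R)$ inequalities.

In Step 1, we represent a face by its set of tight inequalities. Starting from $P$, we try to make each further inequality tight in every inner face found. Linear programming decides whether the resulting face is inner and gives its tight set and a relative interior point. This reaches all inner faces, because every face containing an inner face is inner.

Points chosen for different faces of $P$ have different tight sets among inequalities valid for $R$. Those that pass the test thus lie in the relative interiors of different inner faces of $R$. Hence at most $\nu(R)$ tests succeed, and Step 1 takes time $\operatorname{poly}(|I|,\nu(R))$.

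If Step 2 is reached, then $\nu(P)\le\nu(R)\le N$ by Theorem 1. By Lemma 6, at most $(d+1)B(d,N)$ sets $S$ are considered for each face, and every generator of $P$ is found. Every ray found is extreme, since $\hat A\cap\mathbb R^S$ is a face of $\hat P$. If all generators pass their tests, then $P\subseteq R$, and so $P=R$. Redundant inequalities of $\Theta$ are removed by linear programming. □

### 4.2. Visiting All Regions

Below, $\varepsilon=2^{-\operatorname{poly}(|I|)}$ for a sufficiently large fixed polynomial.

**Initialization.** The point $(\varepsilon,\varepsilon^2,\dots,\varepsilon^d)$ lies in $\Theta^\circ$ and on none of the hyperplanes of Lemma 2(ii). It is thus an interior point of a first region.

**Crossing a facet.** Let $W$ be an inner facet of a computed region, with outer normal $a$. Sum $d$ linearly independent generators of $\hat W$ and normalize. This gives a relative interior point $p$ of $W$. By Lemma 2(ii) and Cramer's rule, its length is $\operatorname{poly}(|I|)$, regardless of how many regions have been visited.

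The neighbor across $W$ also has $W$ as a facet. So $p$ satisfies all its other facet inequalities with slack at least $2^{-\operatorname{poly}(|I|)}$, and $p+\varepsilon a$ is interior to the neighbor.

**Termination.** We store the maps $\alpha_R$ in a dictionary and run Algorithm 1 once for each new map. A generic segment between interior points of two regions lies in $\Theta^\circ$ and avoids all faces of codimension at least two. The adjacency graph is therefore connected, and every region is found.

## 5. Complexity of Computing Multiparametric Mincost Flows

**Theorem 2.** *For uncapacitated networks with continuous, strictly increasing, piecewise linear marginal costs,* MULTIPARAMETRIC MINCOST FLOW *can be solved deterministically in time*
$$B(d,N)\cdot\operatorname{poly}(|I|,N).$$
*In the same time, one can list the generators of each region and attach commodity flows to them, so that interpolation gives optimal flows throughout the region. For $d=1$, the time is $N\cdot\operatorname{poly}(|I|)$, and these flows are affine on every region.*

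**Proof.** We run Algorithm 1 once per region $R$ and cross fewer than $\nu(R)$ facets from it. Lemma 7 and Theorem 1 give the time bound.

By linear programming, lift each vertex of $R$ to a solution of (6), and each extreme direction to a recession direction of (6). Any $\mu\in R$ is a convex combination of vertices plus a nonnegative combination of directions. The same combination of the lifts solves (6). Its flow has load $\zeta(\mu)=z(\mu)$ and is thus optimal.

For $d=1$, a region is an interval or a half-line. Hence $\nu(R)\le3$, and the interpolation is affine. □

### 5.1. Networks with One Origin

**Theorem 3.** *Suppose in addition that $f_e(0)\ge0$ for all $e$, and that all demand vectors are nonnegative outside one common vertex $s$. Then* MULTIPARAMETRIC MINCOST FLOW *can be solved in time $N\cdot\operatorname{poly}(|I|)$ for every $d$.*

**Proof.** By flow decomposition, the feasible loads are exactly the single-commodity flows for the total demand. A single potential therefore certifies optimality.

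Let $R$ be a region, with $c,\zeta,\eta,J_e$ as in Lemma 4, and put $E^+=\{e:\zeta_e(c)>0\}$. On the interior of $R$, the loads are positive on $E^+$ and zero elsewhere. Let $U$ consist of $s$ and the endpoints of $E^+$. Marginal costs are positive on $E^+$, so it is acyclic. As $s$ is the only source, every $u\in U$ is reachable from $s$ in $E^+$. Fix such a path and let $\pi_u(\mu)$ be its length under $\eta(\mu)$.

Flow conservation for $\zeta(\mu)$ and the equations $\pi_v(\mu)-\pi_u(\mu)=\eta_e(\mu)$ for $e=(u,v)\in E^+$ hold near $c$. Being affine, they hold for all $\mu$. Let $\delta(u,v)$ be the distance in $E\setminus E^+$ under the lengths $f_e(0)$. We claim that
$$R=\{\mu\in\Theta:\ \zeta_e(\mu)\in J_e\ \text{for all }e,\quad \pi_v(\mu)-\pi_u(\mu)\le\delta(u,v)\ \text{for all }u,v\in U\}.\tag{7}$$

At an interior point of $R$, every optimal potential agrees with $\pi(\mu)$ on $U$ up to a constant. This gives the inequalities in (7), and they extend to $R$ by closure.

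Conversely, if these inequalities hold, extend the potential by $\pi_v=\min_{u\in U}(\pi_u(\mu)+\delta(u,v))$, replacing infinite values by a large constant. This certifies that $\zeta(\mu)$ is optimal. Equations (3) and (4), followed by taking closures, prove the claim.

The description (7) has polynomial length and can be computed from $\alpha_R$ alone. Linear programming finds its facets and a relative interior point of each. We use these in place of Algorithm 1 and the generators in the search of Section 4.2. □

### 5.2. Networks with Two Origins

In MULTICOLORED INDEPENDENT SET, we are given a graph $H$ with vertex classes $V_1,\dots,V_r$ and ask for an independent set with one vertex from each class. This problem is W[1]-hard in $r$. Under ETH, it has no algorithm with running time $g(r)|H|^{o(r)}$ for computable $g$ (see [3] and [8, Chapters 13 and 14]). As usual, the time bounds in such statements are taken to be computable.

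**Theorem 4.** *Under ETH,* MULTIPARAMETRIC MINCOST FLOW *has no algorithm with running time $g(N)|I|^{o(\log N)}$ for any computable $g$. Unless $\mathrm{FPT}=\mathrm W[1]$, it has none with running time $g(N)\operatorname{poly}(|I|)$. Both statements hold for instances with finite $D$, two origins, one origin–destination commodity per group, and nonnegative marginal costs with at most two pieces.*

**Proof.** Let $H$ have $h$ vertices and edges $e_1,\dots,e_p$, with $p\ge1$.

*The network.* We use ordinary vertices and *sites*. A site is a directed edge with two endpoints of its own. Each object has an integer position:

- Vertices $s=u_0,u_1,\dots,u_p$ have positions $0,2,\dots,2p$.
- For each endpoint $v$ of $e_k$, a site $a_{k,v}$ has position $2k-1$.
- For each class $V_i$, a site $b_i$ has position $2p+i$.
- Vertices $t$ and $o$ have position $2p+r+1$.
- For each $v\in V(H)$, a vertex $t_v$ has position $0$.

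The remaining edges, called *links*, enter sites at their tails and leave them at their heads.

The *forward links* are $u_{k-1}\to a_{k,v}\to u_k$, the link $e^*=(u_p,t)$, and those of the *main path* $s\to b_1\to\dots\to b_r\to t$.

The *backward links* are $o\to b_i$ for each $i$ and, for each $v\in V_i$, a chain from $b_i$ to $t_v$ through all sites $a_{k,v}$ in order of decreasing position. Together with the sites, the backward links form an out-tree rooted at $o$.

*Costs and demands.* Let $m$ be the number of edges of the network, and set
$$D=r+1,\qquad C=8h,\qquad\varepsilon=\frac1{8Dm},\qquad T=CDm+r.$$
Each site $a_{k,v}$ has marginal cost $Cz$, and each site $b_i$ has marginal cost $\min\{z,1\}+\varepsilon z$. A link between objects whose positions differ by $\Delta$ has marginal cost $T\Delta+\varepsilon z$. On $e^*$ we add the constant $r-\frac12$.

For each $v\in V(H)$, a commodity with multiplier $\lambda_v$ sends one unit from $o$ to $t_v$. A further commodity, the *probe*, has multiplier $\lambda_*$ and sends $\varepsilon$ units from $s$ to $t$.

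*Possible routes.* Optimal commodity flows are acyclic, so all loads are at most $D$. Under such loads, the terms not involving $T$ contribute at most $T$ to the length of a simple path. A path that uses a link in the wrong direction pays at least $2T$ more in the other terms than a monotone path. Hence shortest paths are monotone. Commodity $v$ must use its tree path, and the probe can use only the main path or forward paths through $e^*$.

Call the flow in which the probe uses only the main path the *default flow*. Put $\Lambda_i=\sum_{v\in V_i}\lambda_v$ and
$$\Psi(\lambda)=r-\frac12+C\sum_{uv\in E(H)}\min\{\lambda_u,\lambda_v\}-\sum_{i=1}^r\min\{\Lambda_i,1\}.$$
Under the default flow, subtract the length of the main path from that of a shortest forward path through $e^*$. The result differs from $\Psi(\lambda)$ by at most $2\varepsilon Dm=\frac14$.

*No-instances.* If some $\Lambda_i<\frac18$, then $\Psi(\lambda)\ge\frac38$. Otherwise, each class has a vertex $v$ with $\lambda_v\ge1/(8h)$. Two of these vertices are adjacent, so $\Psi(\lambda)\ge\frac12$. The default flow is therefore optimal throughout $\Theta$, and $z_{e^*}$ is identically zero. Its loads are linear in $\lambda$, and only the $r$ sites $b_i$ have a second piece. Thus $N\le2^r$.

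*Yes-instances.* Set $\lambda_*=1$, and let the other multipliers be the indicator vector of a multicolored independent set. Then $\lambda\in\Theta$ and $\Psi(\lambda)=-\frac12$. The default flow is not optimal, so $z_{e^*}(\lambda)>0$.

*The reduction.* Run the assumed algorithm for the largest time that its bound allows for any $N\le2^r$. Answer "no" exactly if it terminates and reports zero load on $e^*$ in every region. This decides MULTICOLORED INDEPENDENT SET. The time is $g'(r)|H|^{o(r)}$ in the first case and $g'(r)\operatorname{poly}(|H|)$ in the second, for a computable $g'$. The first contradicts ETH, and the second implies $\mathrm{FPT}=\mathrm W[1]$ (see [9]). □

Since $d\le|I|$, the factor $(d+1)^{\log_2N}$ in the bound of Theorem 2 cannot be replaced by $(d+1)^{o(\log N)}$ unless ETH fails.
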